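# Structure Learning in Generalized Stochastic Processes from a Single Histogram

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hidden processes are a basic obstacle to learning the dependency graph of a multivariate time series. Bahadori, Liu and Xing studied them in three generalized linear auto-regressive processes (GLARPs): Poisson, Conway–Maxwell–Poisson and Gumbel. We ask how much of such a process can be hidden before its structure is lost. Suppose that only one node is recorded and its time stamps are discarded, leaving its stationary marginal distribution. We prove that, outside a null set of weights, this one-dimensional distribution determines the number of nodes, the number of lags, the graph and all evolution matrices. We assume that every node has a self-loop and a path to the recorded node, and that the count models are inhibitory. For the Gumbel model we also find all competing models that are no larger than the true one. Their number is the product of the graph distances to the recorded node, and the true model is the unique sparsest one. We give a root-$T$ consistent estimator, and show that the worst-case sample size is exponential in the number of nodes.

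**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Time Series Analysis

**Keywords:** Latent Factors, Identifiability, Generalized Linear Models, Linear Recurrences

## 1. INTRODUCTION

Records of interacting processes are seldom complete. A social media dataset omits the outside events that its users respond to, and a network of weather stations omits the systems passing over it. Sometimes the order of the observations is missing too, and only a summary survives, such as a histogram of the daily peak wind at one station.

Bahadori, Liu and Xing [1] treat hidden processes in count and extreme value data by fitting a sparse plus low-rank evolution matrix. The sparse part is intended to describe the observed network, and the low-rank part to absorb the hidden influence. This approach uses many observed series in time order and needs the hidden series to be few. It does not recover the network among them.

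It is natural to ask which of these requirements belong to the method and which to the models. *How little of a GLARP can one observe and still determine all of it?* We study the extreme case, in which the only information is the stationary distribution of one node at one time. For a Gaussian vector auto-regression this amounts to a mean and a variance. For the three models of [1], we show that it generically determines the entire network upstream of that node. There may be any number of hidden nodes, with feedback cycles and any lag order.

Our most complete results concern the Gumbel model introduced in [1]. Its marginal distribution reveals the impulse responses as an infinite multiset of numbers, without node or time labels. We restore the labels using a theorem on exponential Diophantine equations, and determine exactly how much ambiguity remains. This leads to a consistent estimator. We also prove an exponential lower bound, so the results describe what the data determine and do not give a practical method for large networks.

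## 2. PRELIMINARIES AND RELATED WORK

**Notation.** There are $n$ nodes, with values $\mathbf u(t)=(u_1(t),\dots,u_n(t))$. Node 1 is recorded. The stationary law of $u_i(t)$ is $\pi_i$. A *relabeling* permutes the nodes $2,\dots,n$. We write $e_j$ for a coordinate vector and $\mathbb N=\{0,1,\dots\}$.

**Generalized Linear Auto-regressive Processes.** Given the past, the coordinates of a GLARP are independent, and the law of $u_i(t)$ is determined by the $i$th entry of

$$\boldsymbol\eta(t)=\mathbf b+\sum_{\ell=1}^K M^{(\ell)}\mathbf u(t-\ell). \tag{1}$$

The matrix $M^{(\ell)}$ contains all four blocks of Eq. (3) in [1], including those of the hidden nodes. The dependency graph has an edge $j\to i$ if $M^{(\ell)}_{ij}\ne0$ for some $\ell$.

**Learning with Hidden Factors.** The sparse plus low-rank methods [6, 1] require fewer hidden series than observed ones. Geiger et al. [3] use non-Gaussian innovations to identify the observed block of a linear model, when there are at most as many hidden series as observed ones. Salehkaleybar et al. [15] recover the hidden graph under acyclicity and tree-like assumptions. All of these use the joint law of the observed series at several times.

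**Learning without Time Stamps.** Huang and Schneider [5] fit linear dynamics to unordered samples, and Liu [11] studies which graphs a stationary covariance matrix can distinguish. The closest work we know is by Recke et al. [14]. They use the joint stationary cumulants of all nodes of a first-order non-Gaussian model. For a given graph with self-loops, they prove generic identifiability in the acyclic case and local identifiability more generally.

We use one node, allow any lag order, and obtain global identification of an unknown, possibly cyclic graph. On the other hand, [3, 14] leave the innovation law unspecified, whereas we use the families of [1].

**Linear Forms, Recurrences and Mixtures.** Several of our tools are classical. Marcinkiewicz [12] showed that the law of a linear form in i.i.d. non-Gaussian variables with all moments determines the moduli of its coefficients. Lemma A.1 is his argument with signs. Common values of linear recurrences are controlled by Laurent's theorem [7, 16]. The time-shift ambiguity of non-Gaussian filters is familiar from deconvolution [9], and generic observability from structural control theory [10]. For count data we use the identifiability of mixtures [17]. The reduction to finitely many cumulants follows Belkin and Sinha [2]. Our lower bound is in the spirit of the one for Gaussian mixtures in [13].

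## 3. METHODOLOGY

We first state the identification results (Theorems 3.1 and 3.2), and then turn to estimation in Section 3.2.

Call a directed graph $G$ *admissible* if every node has a self-loop and a directed path to node 1. A node without such a path cannot affect $\pi_1$. Let $d_j$ be the length of a shortest path from $j$ to 1, so $d_1=0$. The *weights on $G$* are the entries $M^{(\ell)}_{ij}$ with $j\to i$ in $G$ and $1\le\ell\le K$. All other entries are zero. "Almost every" refers to Lebesgue measure on these weights.

### 3.1 Examples of GLARP

#### 3.1.1 Count Data

In the Conway–Maxwell–Poisson (COM-Poisson) GLARP with dispersion $\nu>0$,

$$\mathbb P[u_i(t)=k\mid\text{past}]=\frac{\theta^k}{(k!)^\nu Z(\theta)},\qquad k\in\mathbb N, \tag{2}$$

where $Z$ is the normalizing constant and $\theta=\theta(\eta_i(t))$ makes the mean equal to $e^{\eta_i(t)}$. The Poisson GLARP is the case $\nu=1$.

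We permit negative weights only, as in the usual stability condition for this link [4]. The probability of $\mathbf u(t)=\mathbf 0$ is then bounded below whatever the past, so there is a unique stationary law. A count model on an admissible graph is *regular* if its weights are linearly independent over $\mathbb Q$.

#### 3.1.2 Extreme Value Data

The Gumbel GLARP is

$$\mathbf u(t)=\boldsymbol\eta(t)+\sigma\boldsymbol\varepsilon(t), \tag{3}$$

where $\sigma>0$ and the $\varepsilon_i(t)$ are independent standard Gumbel variables, centered to have mean zero. We permit weights of either sign, subject to *stability*: $\det(I-\sum_\ell M^{(\ell)}z^\ell)\ne0$ for $|z|\le1$.

The intercept only translates the process, so we identify a model with the pair $(M,\sigma)$. A Gumbel model on an admissible graph is *regular* if it satisfies conditions (R1)–(R5) in the Appendix.

**THEOREM 3.1.** *In each of the three families, for every admissible graph and every $K$, almost every permitted choice of weights is regular. Suppose that two regular models in the same family, of any sizes, have the same marginal $\pi_1$. Then they have the same $n$ and $K$ and, after relabeling, the same graph and evolution matrices. They also have the same $\nu$ and $\mathbf b$ in the count case, and the same $\sigma$ in the Gumbel case.*

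For Gumbel models we can drop all regularity and graph assumptions on the competitor.

**THEOREM 3.2.** *Let $(M,\sigma)$ be a regular Gumbel model with $n$ nodes, $K$ lags and graph $G$. Up to relabeling, exactly*

$$\prod_{j=2}^n d_j$$

*stable Gumbel models with at most $n$ nodes and at most $K$ lags can produce the marginal $\pi_1$. They all have $n$ nodes, and they all give the same law to the whole time series $(u_1(t))_{t\in\mathbb Z}$. Each one other than $(M,\sigma)$ has a graph that strictly contains $G$.*

Thus the true model is the unique sparsest explanation, and it is the only explanation exactly when every node points directly to node 1. Restoring the time stamps would not eliminate any competitor.

**Proof sketch.** The two types of data need different arguments.

1) For count data, $\pi_i$ determines the law of $\eta_i$. Rational independence lets us read the incoming weights and the marginals of the parents from its atoms. We repeat this at each parent. The lags are then read from joint tail probabilities.

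2) For Gumbel data, cumulants determine the unlabeled impulse responses. Laurent's theorem forces almost all coincidences between two response sequences to hold separately for each eigenvalue. This restores the node labels and the time order, leaving one time shift per node. Continuing the responses backwards in time shows that node $j\neq1$ has exactly $d_j$ possible shifts.

Complete proofs are in the Appendix.

### 3.2 Inference

Consider the Gumbel family with known $K$ and an upper bound $\bar n$ on the number of nodes. For each $n'\le\bar n$, fix a compact set of stable parameters $\omega=(M,\sigma)$ with $n'$ nodes, and let $\Theta$ be the union of these sets. Let $\boldsymbol\kappa(\omega)$ be the vector of cumulants of $\pi_1$ of orders $2,\dots,m_0$.

> **Algorithm 1: Sparsest Cumulant Fit**
>
> **Input:** $T$ consecutive values of the stationary series $u_1$, in any order.
>
> 1. Compute their empirical cumulants $\hat{\boldsymbol\kappa}$.
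> 2. Keep the $\omega\in\Theta$ with $\|\boldsymbol\kappa(\omega)-\hat{\boldsymbol\kappa}\|\le T^{-1/3}$. If there are none, report failure.
> 3. Of these, keep those with the fewest nodes, and then those with the fewest edges.
> 4. **Return** one that minimizes $\|\boldsymbol\kappa(\omega)-\hat{\boldsymbol\kappa}\|$.

**THEOREM 3.3.** *There is a finite $m_0=m_0(\bar n,K)$ such that the following holds for every admissible $G$ and almost every true parameter in $\Theta$ with weights on $G$. With probability tending to one, Algorithm 1 returns the correct number of nodes and, after relabeling, the correct graph. Its error in $(M,\sigma)$ is $O_P(T^{-1/2})$.*

This is a statement about a fixed network. No estimator can have a good guarantee uniformly over large networks.

**PROPOSITION 3.4.** *Let $n\ge4$ and $m=\lfloor n/4\rfloor$. There are two regular Gumbel models with $n$ nodes, $K=\sigma=1$, weights in $[\frac1{4n},\frac1{2n}]$, and graphs that differ under every relabeling, whose marginals $\pi_1$ are within $(m+4)2^{-m}$ in total variation.*

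Distinguishing these two models therefore takes $\Omega(2^{n/4}/n)$ independent draws from $\pi_1$.

## 4. EXAMPLES

The following examples are exact calculations for the Gumbel model.

**Global factors.** Suppose that one station is driven directly by $r$ hidden weather systems, which interact through any graph, and that every node has a self-loop. All the distances in Theorem 3.2 equal one. For almost every stable choice of weights, the station's marginal therefore has a unique explanation with at most $r+1$ nodes and $K$ lags. This holds for every $r$.

**A chain.** For $3\to2\to1$ with self-loops and $K=1$, the count is $d_2d_3=2$. The two models are

$$\begin{pmatrix}a_1&\beta&0\\0&a_2&\gamma\\0&0&a_3\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}a_1&\beta&\beta\gamma\\0&a_2&a_2\gamma\\0&0&a_3\end{pmatrix}.$$

In the first, the response of node 1 to a unit shock at node 3 is $0,0,\beta\gamma,\beta\gamma(a_1+a_2+a_3),\dots$. In the second, the same response arrives one step earlier, at the cost of an extra edge.

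**The hypotheses.** The self-loops cannot simply be omitted. Without them, a star with weights $a,c$ into node 1 has the same marginal as a chain with weight $a$ on $2\to1$ and $c/a$ on $3\to2$. A size restriction in Theorem 3.2 is also needed. One can always add a node with the same inputs as node 1 and no outgoing edges, and record that node instead.

## 5. CONCLUSION

In the Poisson, COM-Poisson and Gumbel GLARPs considered here, the marginal distribution of one node generically determines the whole upstream network. In the Gumbel case the remaining ambiguity is counted by graph distances and removed by sparsity. For count models we have compared only regular inhibitory models with each other. Extending Theorem 3.2 to them, and finding an explicit value of $m_0$, remain open.

## Appendix

### Proof of Theorem 3.1

#### Proof for the Poisson and COM-Poisson GLARPs

Irregular weights lie in countably many hyperplanes, so they form a null set. We now reconstruct a regular model from $\pi_1$.

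The function $\theta(\eta)$ is continuous and strictly increasing, and $\theta(\eta)/e^\eta\to1$ as $\eta\to-\infty$. Since $\eta_i(t)\le b_i$, we have, uniformly in the past,

$$\log\mathbb P[u_i(t)=k\mid\text{past}]=k\eta_i(t)-\nu\log k!+O(k+1). \tag{4}$$

Also, every configuration on a finite time window has positive stationary probability.

*Step 1: $\pi_i$ determines $\nu$ and the law of $\eta_i$.* The value $\eta_i=b_i$ has positive probability. Hence (4) gives $\log\pi_i(k)=-\nu\log k!+O(k+1)$, which determines $\nu$. The numbers

$$(k!)^\nu\pi_i(k)=\mathbb E\big[\theta(\eta_i)^k/Z(\theta(\eta_i))\big]$$

are the moments of a finite measure on $[0,\theta(b_i)]$, so they determine that measure. Multiplying it by $Z$ gives the law of $\theta(\eta_i)$, and hence that of $\eta_i$.

*Step 2: nodes and weights.* The atoms of $\eta_i$ form the set $b_i+\Lambda$, where $\Lambda$ consists of the $\mathbb N$-linear combinations of the weights entering $i$. The largest atom is $b_i$. By rational independence, every element of $\Lambda$ has a unique representation. So the incoming weights are exactly the nonzero elements of $\Lambda$ that are not sums of two nonzero elements.

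The masses of the atoms then give the joint law $\Pi_i$ of the variables $u_j(t-\ell)$, where $(j,\ell)$ ranges over

$$I=\{(j,\ell):j\to i,\ 1\le\ell\le K\}.$$

At this stage each variable is labeled only by its weight. Its marginal law is $\pi_j$.

Different nodes have different incoming weights, and therefore different marginals. Starting from $\pi_1$, apply Steps 1 and 2 to each new marginal that appears. Every node is reached, because it has a path to node 1. We obtain the nodes, the intercepts, the graph and the unordered set of $K$ weights on each edge.

*Step 3: lags.* For $y\in\mathbb N^I$ and integers $s\to\infty$, we claim that

$$\frac{\log\Pi_i(sy)}{s^2}\longrightarrow
\sum_{\substack{(j,\ell),(j',\ell')\in I\\ \ell<\ell'}}
M^{(\ell'-\ell)}_{jj'}\,y_{j\ell}\,y_{j'\ell'}. \tag{5}$$

When the earlier variables in $I$ have their prescribed values, negativity of the weights gives

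$$\eta_j(t-\ell)\le b_j+s\sum_{(j',\ell')\in I,\ \ell'>\ell}M^{(\ell'-\ell)}_{jj'}y_{j'\ell'}.$$

Successive conditioning and (4) give the upper bound in (5). For the lower bound, also require all other variables at times $t-2K,\dots,t-1$ to vanish. This costs a factor bounded below independently of $s$, and makes the last inequality an equality. The remaining terms from (4) are $O(s\log s)$, so (5) follows.

Thus $\Pi_i$ determines the quadratic form in (5). The weights are distinct and $i$ is its own parent. Hence a weight $M^{(\ell)}_{ij}$ is the coefficient of exactly $K-\ell$ monomials, namely $y_{iq}\,y_{j,q+\ell}$ for $1\le q\le K-\ell$. This determines its lag. ∎

#### Proof for the Gumbel GLARP

Put $N=nK$. Let $C$ be the $N\times N$ companion matrix, with first block row $(M^{(1)},\dots,M^{(K)})$ and identity blocks just below the diagonal. Stability means that its spectral radius is less than one. Define the *responses* $h_j(k)=\sigma e_1^\top C^ke_j$ for $j\le n$. Then

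$$u_1(t)=\mathbb Eu_1+\sum_{j\le n}\sum_{k\ge0}h_j(k)\varepsilon_j(t-k). \tag{6}$$

The row of generating functions of the $h_j$ is $\sigma e_1^\top(I-\sum_\ell M^{(\ell)}z^\ell)^{-1}$. Each edge takes at least one time step, so $h_j(k)=0$ for $0\le k<d_j$.

**LEMMA A.1.** *For any stable Gumbel model, the cumulants of $\pi_1$ of orders at least two determine the multiset $\mathcal H$ of nonzero values $h_j(k)$, $j\le n$, $k\ge0$.*

*Proof.* The coefficients in (6) are absolutely summable. For $m\ge2$, the $m$th cumulant is therefore

$$\kappa_m=(m-1)!\,\zeta(m)\sum_{c\in\mathcal H}c^m. \tag{7}$$

Suppose that two such multisets have equal power sums, and let $\Delta(c)$ be the difference of their multiplicities. They accumulate only at zero. If they differ, there is a largest $\rho>0$ with $(\Delta(\rho),\Delta(-\rho))\ne(0,0)$. Dominated convergence gives

$$0=\sum_c\Delta(c)(c/\rho)^m=\Delta(\rho)+(-1)^m\Delta(-\rho)+o(1).$$

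Taking even and odd $m$ gives a contradiction. ∎

**Backward continuation.** If $C$ is invertible, $h_j(k)$ is defined for all $k\in\mathbb Z$. Let $E_\ell$ be the $\ell$th block column of the $N\times N$ identity, and put $E_{K+1}=0$. The identities $CE_\ell=E_1M^{(\ell)}+E_{\ell+1}$ give $E_1=\sum_\ell C^{-\ell}E_1M^{(\ell)}$. Hence

$$h_j(k)=\sum_{\ell,i}M^{(\ell)}_{ij}h_i(k-\ell),\qquad k\in\mathbb Z. \tag{8}$$

Also $E_1^\top C^{-q}=E_{q+1}^\top$ for $0\le q<K$, so

$$h_j(0)=\sigma\delta_{1j},\qquad h_j(k)=0\quad(1-K\le k\le-1). \tag{9}$$

Taking $k=0$ in (8) shows that the row $(h_j(-K))_j$ equals $\sigma e_1^\top(M^{(K)})^{-1}$.

**Regularity.** Define the set of shifts

$$W=\{w\in\mathbb Z^n:\ w_1=0,\ \ 0\le w_j<d_j\text{ for }j\ne1\}.$$

A model is regular if the following five conditions hold.

- **(R1)** The eigenvalues $\lambda_1,\dots,\lambda_N$ of $C$ are nonzero, and $\lambda_a^q\ne\lambda_{a'}^{q'}$ for all $a\ne a'$ and all positive integers $q,q'$. We can then write $h_j(k)=\sum_ac_{ja}\lambda_a^k$.
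- **(R2)** The map $v\mapsto(e_1^\top C^kv)_{0\le k<N}$ is injective. Also $h_j(d_j)\ne0$ and $h_j(-K)\ne0$ for every $j$.
- **(R3)** If $j\ne j'$ and $c_{ja}c_{j'a}\ne0$, then $\log|c_{ja}/c_{j'a}|\notin\mathbb Q\log|\lambda_a|$.
- **(R4)** The nonzero values $h_j(k)$, for $j\le n$ and $k\in\mathbb Z$, are pairwise distinct.
- **(R5)** For each $w\in W$, the vectors $C^{w_i-\ell}e_i$, with $i\le n$ and $1\le\ell\le K$, form a basis. The matrices $M_w^{(\ell)}$ defined by (10) below have a dependency graph containing $G$.

$$C^{w_j}e_j=\sum_{\ell,i}M^{(\ell)}_{w,ij}\,C^{w_i-\ell}e_i. \tag{10}$$

Note that $M_0=M$. By (R2) and (R5), for each $w\in W$ the $N$ sequences $h_i(\cdot+w_i-\ell)$ are linearly independent. In particular, every $\lambda_a$ occurs in some $h_j$.

**LEMMA A.2.** *Almost every choice of weights on an admissible graph satisfies (R1)–(R5).*

*Proof.* First consider invertibility of $C$, the case $q=q'$ of (R1), and conditions (R2) and (R5). They follow from the nonvanishing of countably many rational functions of the weights. It suffices to find, for each function, one point where it is nonzero. That point need not be stable.

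Choose a shortest-path tree directed towards node 1. Give its edges weight one at lag one, and set all other off-diagonal weights to zero. Choose the self-weights so that the polynomials $\phi_i(z)=1-\sum_\ell M_{ii}^{(\ell)}z^\ell$ have $N$ distinct positive roots in total. Then $C$ is invertible and every $C^q$ has simple eigenvalues. The generating function of $h_j$ is $\sigma z^{d_j}/\prod_i\phi_i(z)$, with the product taken along the tree path from $j$ to 1. Thus $h_j(d_j)=\sigma$. All $N$ exponentials occur in the responses, which gives the injectivity in (R2).

For $h_j(-K)$, take $M^{(K)}=I-R$, where $R$ is the adjacency matrix of the tree. The first row of $(I-R)^{-1}$ consists of ones.

For (R5), set the first $K-1$ evolution matrices to zero. At $M^{(K)}=I$, the stated vectors are the coordinate basis and $M_w^{(K)}=I$. This handles the basis condition and the self-loops. For an edge $j\to i$ with $i\ne j$, take $M^{(K)}=I+e_ie_j^\top$. Then $C^Ke_j=e_j+e_i$, while $C^Ke_v=e_v$ for the other nodes $v$. The stated vectors are a unitriangular transform of the coordinate basis, and

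$$C^{w_j}e_j=C^{w_j-K}e_j+C^{w_i-\ell}e_i,\qquad \ell\equiv w_i-w_j\pmod K.$$

Hence $M^{(\ell)}_{w,ij}=1$ for this $\ell\in\{1,\dots,K\}$.

For the remaining conditions, let $\Omega$ be the set of weights for which $C$ is invertible and every $C^q$ has simple eigenvalues. We have shown that its complement is null. For $s=(s_0,s_2,\dots,s_n)\in(0,\infty)^n$, with $s_1=1$, rescale the weights by

$$M_{ij}^{(\ell)}\mapsto s_0^\ell s_i^{-1}s_jM_{ij}^{(\ell)}.$$

This preserves $\Omega$ and sends

$$\lambda_a\mapsto s_0\lambda_a,\qquad c_{ja}\mapsto s_jc_{ja},\qquad h_j(k)\mapsto s_js_0^kh_j(k).$$

Fix a point of $\Omega$. Each coincidence forbidden by (R3), (R4), or (R1) with $q\ne q'$ imposes a nontrivial affine equation on $\log s$. There are countably many of them, so almost every $s$ avoids them all. By Fubini's theorem, the preimage of the bad set under some fixed rescaling is null. That rescaling is an invertible linear map, so the bad set is null. ∎

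**Matching recurrences.** Consider a nonempty finite sum $f(k)=\sum_ap_a(k)\alpha_a^k$, with nonzero complex polynomials $p_a$ and $0<|\alpha_a|<1$. Call it *nondegenerate* if no ratio $\alpha_a/\alpha_{a'}$ with $a\ne a'$ is a root of unity. We use two published results.

*Skolem–Mahler–Lech theorem* [8]. A nondegenerate sequence has finitely many zeros.

*Laurent's theorem* [7, 16]. Consider finitely many terms $p_v(k,l)\alpha_v^k\beta_v^l$, with nonzero $p_v\in\mathbb C[k,l]$ and nonzero $\alpha_v,\beta_v\in\mathbb C$. For a partition $\mathcal P$ of the terms, let $S(\mathcal P)$ be the set of $(k,l)\in\mathbb Z^2$ at which every block sums to zero, while no proper refinement has this property. Let $H(\mathcal P)$ be the group of $(q,q')\in\mathbb Z^2$ for which $\alpha_v^q\beta_v^{q'}$ is constant on each block. If $H(\mathcal P)=\{0\}$, then $S(\mathcal P)$ is finite.

A *match* between sequences $f$ and $\tilde f$ is a pair $(k,l)\in\mathbb N^2$ with $f(k)=\tilde f(l)\ne0$. The next lemma is a standard consequence of Laurent's theorem.

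**LEMMA A.3.** *Let $f(k)=\sum_ap_a(k)\alpha_a^k$ and $\tilde f(l)=\sum_{a'}\tilde p_{a'}(l)\beta_{a'}^l$ be nondegenerate. At all but finitely many matches, there is a bijection $a\mapsto a'$ between their terms such that $p_a(k)\alpha_a^k=\tilde p_{a'}(l)\beta_{a'}^l$ and some positive power of $\alpha_a$ equals a positive power of $\beta_{a'}$.*

*Proof.* Both sequences tend to zero, so each $k$ and each $l$ occurs in finitely many matches. Discard the finitely many matches at which a polynomial coefficient vanishes.

Apply Laurent's theorem to $f(k)-\tilde f(l)$. Each remaining match belongs to some $S(\mathcal P)$ with no singleton block. With finitely many exceptions, $H(\mathcal P)$ contains some $(q,q')\ne0$. Since $f(k)\ne0$, some block contains terms of both sequences, so $\alpha_a^q=\beta_{a'}^{q'}$ for some $a,a'$. Both bases have modulus less than one, so we may take $q,q'>0$. By nondegeneracy, no block contains two terms of the same sequence. The blocks are therefore the required pairs. ∎

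**PROPOSITION A.4.** *Let $(M,\sigma)$ be regular. Let $(M',\sigma')$ be any stable Gumbel model with $n'$ nodes, $K'$ lags and the same multiset $\mathcal H$. If $n'K'\le nK$, then $n'K'=nK$ and $n'\ge n$. If also $n'=n$, then after relabeling $(M',\sigma')=(M_w,\sigma)$ for some $w\in W$.*

*Proof.* Write $C'$ and $g_i$ for the companion matrix and responses of the second model.

*Step 1: eigenvalues.* Choose an integer $D\ge1$ divisible by the order of every root of unity that is a ratio of nonzero eigenvalues of $C'$. For $N\le\rho<N+D$, the sequence $l\mapsto g_i(Dl+\rho)$ is zero or nondegenerate. Its bases are $D$th powers of eigenvalues of $C'$.

Each $h_j$ is nondegenerate and has infinitely many nonzero terms, all of which occur among the $g_i(l)$. It therefore has infinitely many matches with one of these subsequences. Every $\lambda_a$ occurs in some $h_j$. By Lemma A.3, each $\lambda_a$ has a positive power equal to a positive power of some eigenvalue $\mu_a$ of $C'$.

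By (R1), the $\mu_a$ are distinct and no ratio of two of them is a root of unity. Hence $n'K'=N$, the matrix $C'$ is invertible, and $g_i(l)=\sum_ac'_{ia}\mu_a^l$ for all $l\in\mathbb Z$. Moreover, $\log|\mu_a|=\tau_a\log|\lambda_a|$ with $\tau_a$ positive and rational.

Now apply Lemma A.3 to $h_j$ and each nonzero $g_i$. By (R1), the bijection can pair $\lambda_a$ only with $\mu_a$. So at all but finitely many matches of $h_j$ and $g_i$,

$$c_{ja}\lambda_a^k=c'_{ia}\mu_a^l\qquad\text{for every }a. \tag{11}$$

*Step 2: nodes.* Write $j\sim i$ if $h_j$ and $g_i$ have infinitely many matches. Every $j$ is related to some $i$. Suppose that $j\sim i$ and $j'\sim i$, and choose $a$ with $c'_{ia}\ne0$. Then (11) gives $\log|c_{ja}/c_{j'a}|\in\mathbb Q\log|\lambda_a|$, so $j=j'$ by (R3). Hence $n'\ge n$.

Assume from now on that $n'=n$, so that $K'=K$. The relation is then a bijection. Rename the nodes of the second model to make it the identity. We check in Step 4 that its recorded node receives the name 1.

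*Step 3: time order.* Fix $j$ and choose $a$ with $c_{ja}\ne0$. Taking moduli in (11) shows that all but finitely many matches of $h_j$ and $g_j$ lie on a line $k=\tau_al+w_j$, with $w_j$ real.

By the Skolem–Mahler–Lech theorem, both sequences are eventually nonzero. Each has only finitely many matches with responses of other nodes. So every large $l$ occurs in a match on this line, which makes $\tau_a$ and $w_j$ integers. Every large $k$ also occurs, which forces $\tau_a=1$. Therefore

$$g_j(l)=h_j(l+w_j) \tag{12}$$

for all large $l$. Both sides are exponential sums with nonzero bases, so (12) holds on $\mathbb Z$.

*Step 4: time origin.* By (R4) and equality of the multisets, $h_j$ has the same nonzero terms on $k\ge w_j$ as on $k\ge0$. Since $h_j(-K)$ and $h_j(d_j)$ are nonzero, $1-K\le w_j\le d_j$.

If $w_j<0$, then $l=-K-w_j$ lies in $[1-K,-1]$ and $g_j(l)=h_j(-K)\ne0$. This contradicts (9) for the second model. Thus $0\le w_j\le d_j$.

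In particular $w_1=0$ and $g_1(0)=\sigma\ne0$. Only the recorded node has a nonzero response at time zero, so it has the name 1, and $\sigma'=\sigma$. For $j\ne1$ we have $g_j(0)=0$, which excludes $w_j=d_j$. Hence $w\in W$.

Finally, the $g_j$ satisfy recurrence (8) with coefficients $M'$. By (10) and (12), they also satisfy it with coefficients $M_w$. The sequences $g_i(\cdot-\ell)$ are linearly independent, so $M'=M_w$. ∎

For $w\in W$, the model $(M_w,\sigma)$ does have responses $g_j(k)=h_j(k+w_j)$. Indeed, these sequences satisfy (8) with coefficients $M_w$, by (10). They satisfy (9) because, for $j\ne1$, $h_j$ vanishes on $[1-K,d_j-1]$. These two properties determine their generating functions.

If $w_j>0$, then $g_j(d_j-w_j)\ne0$. So the graph of $M_w$ has a path from $j$ to 1 that is shorter than $d_j$. Together with (R5), this shows that

$$\text{the graph of }M_w\text{ strictly contains }G\text{ whenever }w\ne0. \tag{13}$$

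To finish the proof of Theorem 3.1, take two regular models with the same $\pi_1$. They have the same $\mathcal H$ by Lemma A.1, and we may assume $n'K'\le nK$. Proposition A.4 gives $n'K'=nK$. Applying it in both directions gives $n'=n$ and $K'=K$, and shows that each model has at least as many edges as the other. By (13), the shift is zero. ∎

### Proof of Theorem 3.2

By Lemma A.1 and Proposition A.4, every competitor is a relabeling of some $(M_w,\sigma)$ with $w\in W$.

Conversely, the responses of $(M_w,\sigma)$ contain all $N$ exponentials $\lambda_a^k$. Its $N\times N$ companion matrix therefore has the same spectrum as $C$, so it is stable. Choose its intercept to match $\mathbb Eu_1$, and drive its node $j$ by the innovations $\varepsilon_j(t-w_j)$. Since $h_j(k)=0$ for $0\le k<w_j$, Eq. (6) shows that it produces the same series $u_1$.

By (R4), different shifts give different models, even after relabeling. The count is therefore $|W|=\prod_{j\ge2}d_j$. The last assertion is (13). ∎

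### Proof of Theorem 3.3

*Finitely many cumulants.* Pad smaller models with isolated nodes, so that all have $\bar n$ nodes. By (7) and the identity

$$\sum_{k\ge0}(e_1^\top C^ke_j)^m=(e_1^{\otimes m})^\top(I-C^{\otimes m})^{-1}e_j^{\otimes m},$$

each $\kappa_m$ is a rational function of $\omega$ whose denominator does not vanish at stable parameters. Apply Hilbert's basis theorem to the numerators of $\kappa_m(\omega)-\kappa_m(\omega')$. It gives an $m_0$ such that equality for $2\le m\le m_0$ implies equality for all $m\ge2$.

So, for a regular truth $\omega$ with $n$ nodes, every model with at most $n$ nodes and the same $\boldsymbol\kappa$ is a relabeling of some $(M_w,\sigma)$.

*The Jacobian.* Restrict $\boldsymbol\kappa$ to $\sigma$ and the stable weights on $G$. If its maximal Jacobian rank were less than the number of parameters, the constant rank theorem would give infinite fibers through an open set of points. This is impossible, because the fibers through regular points are finite. Hence the Jacobian is injective outside a proper algebraic subset. Assume that $\omega$ is regular and lies outside this subset.

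*Sampling error.* For $t\ge1$, delete from (6) the innovations at times at most zero. For each fixed $m$, this changes $u_1(t)^m$ by a geometrically small amount in $L^2$, and makes it independent of $u_1(0)$. The autocovariances of $u_1(t)^m$ are thus summable. Cumulants are polynomials in moments, so $\hat{\boldsymbol\kappa}-\boldsymbol\kappa(\omega)=O_P(T^{-1/2})$. In particular, $\omega$ passes Step 2 of the algorithm with probability tending to one.

*Consistency and rate.* Let $\Theta^-$ consist of the models in $\Theta$ with fewer than $n$ nodes, together with those having $n$ nodes and at most as many edges as $G$. It is compact, and it contains the output $\hat\omega$ whenever $\omega$ passes Step 2. By (13), its only points with cumulants $\boldsymbol\kappa(\omega)$ are relabelings of $\omega$. Compactness gives $\hat\omega\to\omega$ in probability, after relabeling.

Once $\hat\omega$ is close enough, it has every edge of $G$, and hence exactly those edges. Then $\omega$ is a candidate in Step 4, so

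$$\|\boldsymbol\kappa(\hat\omega)-\boldsymbol\kappa(\omega)\|\le2\|\hat{\boldsymbol\kappa}-\boldsymbol\kappa(\omega)\|.$$

Injectivity of the Jacobian gives the rate. ∎

### Proof of Proposition 3.4

There are $2^{(n-1)^2}$ graphs containing all self-loops and all edges into node 1. They form at least $2^{(n-1)^2}/(n-1)!\ge2^{n(n-1)/2}$ classes under relabeling. In each class choose one graph, with regular weights in $[\frac1{4n},\frac1{2n}]$ and $\mathbf b=\mathbf 0$. The row sums are at most $1/2$, so these models are stable.

Write $u_1(t)=\varepsilon_1(t)+V$, where the two terms are independent. For $k\ge1$ we have $0\le h_j(k)\le2^{-k}/n$. For $|x|\le1/2$,

$$\log\mathbb Ee^{x\varepsilon}=\sum_{q\ge2}\zeta(q)x^q/q\le2x^2.$$

Hence $\mathbb Ee^{sV}\le e^{s^2/n}$ for $|s|\le n$. Using $|v|^q\le(q/(es))^qe^{s|v|}$ with $s=\sqrt{qn}$ gives

$$\mathbb E|V|^q\le2(q/n)^{q/2},\qquad1\le q\le n.$$

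The first $m$ moments of $V$ therefore lie in $[-2,2]^m$, and $\mathbb E|V|^m\le2^{1-m}$. Divide this cube into $2^{m(m+2)}$ cells of side $2^{-m}$. Since $m(m+2)<n(n-1)/2$, two of the chosen models fall in the same cell.

The density $f$ of $\varepsilon$ is a translate of $\exp(-x-e^{-x})$. It satisfies $\int|f(x+iy)|\,dx=1/\cos y\le2$ for $|y|\le1$. Cauchy's formula gives $\|f^{(q)}\|_1\le2\,q!$.

The density of $\pi_1$ is $\mathbb Ef(x-V)$. Expand it through order $m-1$ in $V$. The remainder has $L^1$ norm at most $2\mathbb E|V|^m\le4\cdot2^{-m}$. For the two models in the same cell, corresponding terms of the expansion differ by at most $2\cdot2^{-m}$ in $L^1$. Their densities are thus within $(2m+8)2^{-m}$ in $L^1$, and the total variation distance is at most half of this. ∎
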